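# Simple Predictors Obtaining Constant $\ell_2$ and $\sqrt T/2$ $\ell_1$ Distance to Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arunachaleswaran et al. (2025) gave a deterministic online predictor whose $T$ forecasts lie within $\ell_1$ distance $2\sqrt T+1$ of a perfectly calibrated sequence. Ji and Gu (2026) showed that the exponent is optimal by proving a lower bound of $\frac9{310}\sqrt T$. We strengthen the upper bound in both its norm and its constant. First, we give an efficient deterministic predictor whose forecasts stay within *Euclidean* distance $5$ of calibration, however long it runs. This determines the optimal rate in every $\ell_r$ norm. Second, we show that an exponential moving average has $\ell_1$ distance to calibration at most $0.49\sqrt T+O(T^{1/3})$. We also raise the lower bound to $\sqrt T/5$ for large $T$.

## 1 Introduction

A forecaster of binary events is *calibrated* if each value it announces equals the frequency of the event on the rounds where that value was announced. Błasiok et al. (2023) proposed scoring a forecaster by its *distance to calibration*: how far its predictions must be moved, in $\ell_1$, to become calibrated. For adversarial outcomes, Qiao and Zheng (2024) placed the optimal rate between $\Omega(T^{1/3})$ and $O(\sqrt T)$. Arunachaleswaran, Collina, Roth and Shi (2025) obtained $2\sqrt T+1$ with an explicit deterministic algorithm, which to our knowledge is still the best upper bound. Ji and Gu (2026) recently proved a lower bound of $\frac9{310}\sqrt T$, so the exponent is settled.

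Two questions remain. One is whether the $\sqrt T$ rate follows from a stronger guarantee. We show that it does: Algorithm 1 keeps the *sum of squared* corrections below an absolute constant, and the $\sqrt T$ rate follows by Cauchy–Schwarz. The other is the leading constant, where the known bounds differ by a factor of about $69$. Algorithm 2 and a new lower bound reduce this factor to less than $2.5$. We do not determine the exact constant.

> **Algorithm 1: Slow-on-Return**
>
> Set $p^1=1/2$. For $t=1,2,\dots$:
>
> 1. Predict $p^t$ and observe $y^t$.
> 2. Let $c^t(v)$ count the rounds $i<t$ for which $v$ lies strictly between $p^i$ and $p^{i+1}$, and set
> $$D^t(v)=\frac{4\left(\lfloor c^t(v)/2\rfloor+1\right)}{|y^t-v|}.$$
> 3. Move from $p^t$ toward $y^t$ until the integral of $D^t$ over the interval traversed equals $1$. Call the endpoint $p^{t+1}$.

> **Algorithm 2: Moving-Average**
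>
> Given $T\ge3$, set $\eta=\sqrt{2/T}$ and $p^1=1/2$. For $t=1,\dots,T$: predict $p^t$, observe $y^t$, and set $p^{t+1}=p^t+\eta(y^t-p^t)$.

## 2 Setting

In round $t$ the forecaster announces $p^t\in[0,1]$ and then sees an adversarial outcome $y^t\in\{0,1\}$. Write $p=p^{1:T}$ and $y=y^{1:T}$. Let $\mathcal C(y)$ be the set of $q\in[0,1]^T$ such that $\sum_{t:q^t=v}(y^t-v)=0$ for every $v$. For $r\in[1,\infty]$ define
$$\mathrm{CalDist}_r(p,y)=\min_{q\in\mathcal C(y)}\|p-q\|_r .$$
The usual distance to calibration is $\mathrm{CalDist}_1$.

We also use a fractional version. A *configuration* is a pair $\mu=(\mu_0,\mu_1)$ of finite measures on $[0,1]$, one for each label. It is *calibrated* if $d\mu_1(v)=v\,d(\mu_0+\mu_1)(v)$. Sequences $p,y$ define the configuration $[p,y]$ with $\mu_b=\sum_{t:y^t=b}\delta_{p^t}$.

Suppose $\mu_b$ and $\nu_b$ have equal mass for each $b$. For $r\in\{1,2\}$, let $W_r(\mu,\nu)^r$ be the least total cost of transporting $\mu_0$ to $\nu_0$ and $\mu_1$ to $\nu_1$, where moving unit mass from $u$ to $v$ costs $|u-v|^r$. We use three standard facts. The function $W_r$ is a metric. Between configurations defined by sequences, some label-preserving permutation is an optimal transport. Finally,
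$$W_2(\mu,\nu)^2\le W_1(\mu,\nu)=\sum_{b\in\{0,1\}}\int_0^1\big|\mu_b[0,v]-\nu_b[0,v]\big|\,dv. \tag{1}$$

Let $L_r(p,y)$ be the infimum of $W_r([p,y],\nu)$ over calibrated $\nu$ with the same two masses. For $r=1$ this is the lower distance to calibration of Błasiok et al. (2023). We begin by showing that it suffices to bound $L_r$. Part (b) below is due to Wang and Yang (2026). We include a short proof, which like theirs groups rounds into packets whose sizes are denominators of nearby fractions.

**Lemma 1.** *For all $p$ and $y$:*

*(a) $\mathrm{CalDist}_2(p,y)\le L_2(p,y)+1+\sqrt2$.*

*(b) (Wang and Yang, 2026) $\mathrm{CalDist}_1(p,y)\le L_1(p,y)+O(T^{1/3})$.*

*Proof.* Fix a calibrated $\nu$ with the same masses as $[p,y]$, and let $N_1=\sum_t y^t$. It suffices to find $z\in\{0,1\}^T$ with $N_1$ ones and $q\in\mathcal C(z)$ such that $W_r(\nu,[q,z])$ is at most the stated additive term. The triangle inequality and an optimal permutation then finish the proof.

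Let $Q:(0,T)\to[0,1]$ be the quantile function of $\nu_0+\nu_1$. Put $A(u)=\int_0^uQ$ and $a_i=A(i)-A(i-1)$. The sequence $a$ is nondecreasing and sums to $N_1$. Let $z$ be the *rounding* of $a$, meaning the binary sequence with partial sums $\lfloor a_1+\dots+a_i+\frac12\rfloor$. The errors $E_i=\sum_{j\le i}(z_j-a_j)$ satisfy $|E_i|\le\frac12$ and $E_T=0$.

Fix $v$, and let $u=(\nu_0+\nu_1)[0,v]$ and $i=\#\{j:a_j\le v\}$, so that $|i-u|\le1$. Under $\nu$, the masses of ones and zeros in $[0,v]$ are $A(u)$ and $u-A(u)$. Under $[a,z]$ they are $A(i)+E_i$ and $i-A(i)-E_i$. Both $A(u)$ and $u-A(u)$ are nondecreasing in $u$, so the two discrepancies total at most $|i-u|+2|E_i|\le2$. By (1),
$$W_1(\nu,[a,z])\le2,\qquad W_2(\nu,[a,z])\le\sqrt2. \tag{2}$$

(a) Let $q$ be the isotonic regression of $z$, that is, its Euclidean projection onto the cone of nondecreasing sequences. On each of its level sets $q$ equals the mean of $z$, so $q\in\mathcal C(z)$. Since $a$ lies in the cone, $\langle z-q,a-q\rangle\le0$. Summation by parts now gives
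$$\|q-a\|_2^2\le\langle z-a,q-a\rangle=\sum_{i<T}E_i\big[(a_{i+1}-a_i)-(q_{i+1}-q_i)\big]\le1,$$
because $a$ and $q$ each have total variation at most $1$. Combine this with (2).

(b) Let $N=\lceil T^{2/3}\rceil$. Let $f_j$ be a fraction of least denominator $d_j$ in the cell $(\frac{j-1}N,\frac jN]$. Kruyswijk and Meijer (1977) proved that $\sum_{j\le N}d_j=O(N^{3/2})$.

Sweep the cells from left to right, keeping a queue. At cell $j$, append in order the indices $i$ with $a_i$ in that cell, counting $a_i=0$ in the first cell. Then remove from the front the largest batch whose size is a multiple of $d_j$, and set $\hat a_i=f_j$ on this batch. Fewer than $d_j$ indices remain, and none remain at the end because $d_N=1$. An index that enters at cell $j$ and leaves at cell $j'$ moves by at most $(j'-j+1)/N$. Hence
$$\varepsilon:=\|a-\hat a\|_1\le\frac{T+\sum_jd_j}{N}=O(T^{1/3}).$$

Each batch consists of consecutive indices and has an integer sum under $\hat a$. So the rounding $z'$ of $\hat a$ has the same batch sums as $\hat a$. The partial sums of $z'$ and $z$ differ by at most $\varepsilon+1$, and their totals by at most $\varepsilon$. Flip at most $\varepsilon$ entries of $z'$ to obtain $z''$ with $N_1$ ones. By (1), $W_1([a,z],[a,z''])\le4\varepsilon+2$.

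Let $q$ equal the mean of $z''$ on each batch. Then $q\in\mathcal C(z'')$ and $\|q-\hat a\|_1\le\varepsilon$. With (2), this gives $W_1(\nu,[q,z''])\le6\varepsilon+4$. ∎

On a grid of spacing $1/m$, the argument of Arunachaleswaran et al. (2025) gives $\mathrm{CalDist}_2\le\sqrt T/m+\sqrt{m+1}$, which is of order $T^{1/6}$ at best. Our first theorem removes the dependence on $T$. It also improves their leading $\ell_1$ constant without knowing the horizon.

**Theorem 1.** *For every outcome sequence and every $T\ge 1$, Algorithm 1 satisfies*
$$\mathrm{CalDist}_2(p,y)\le5\qquad\text{and}\qquad \mathrm{CalDist}_1(p,y)\le\sqrt{5T/3}+O(T^{1/3}).$$

In particular, there is a calibrated sequence from which at most $25/\epsilon^2$ predictions differ by more than $\epsilon$, for all $\epsilon>0$ at once.

**Theorem 2.** *For every outcome sequence, Algorithm 2 satisfies*
$$\mathrm{CalDist}_1(p,y)\le0.49\sqrt T+O(T^{1/3}).$$

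**Theorem 3.** *For all sufficiently large $T$ and every forecaster, possibly randomized, some fixed $y\in\{0,1\}^T$ gives $\mathbb E\,\mathrm{CalDist}_1(p,y)\ge\sqrt T/5$.*

It follows that the minimax value of $\mathrm{CalDist}_r$ is $\Theta(T^{\max\{0,\,1/r-1/2\}})$ for every $r\in[1,\infty]$. The upper bound comes from Theorem 1 by comparing norms. For $r\le2$, the lower bound comes from Theorem 3 and $\|\cdot\|_r\ge T^{1/r-1}\|\cdot\|_1$. For $r>2$, one of the two constant outcome sequences forces an expected correction of at least $1/2$ in the first round.

## 3 Analysis of Algorithm 1

The integral of $D^t$ diverges at $y^t$, so $p^{t+1}$ is well defined and lies in $(0,1)$. The function $c^t$ is piecewise constant with at most $t$ breakpoints. Round $t$ therefore takes $O(t)$ real arithmetic operations, logarithms and exponentials.

Like Arunachaleswaran et al. (2025), who build on Gupta and Ramdas (2022), we first study a hypothetical predictor that sees each outcome in advance. Ours is fractional: it spreads the unit mass of round $t$ over the interval between $p^t$ and $p^{t+1}$, with density $D^t$. Let $g_b$ be the total density laid down in rounds $t\le T$ with $y^t=b$, and view $g=(g_0,g_1)$ as a configuration.

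Let $k_b(v)$ count the rounds $t\le T$ with $y^t=b$ whose interval contains $v$. We ignore the finitely many endpoints. Crossings of $v$ alternate in direction, so the $j$th crossing in direction $b$ contributes $4j/|b-v|$. Therefore
$$g_b(v)=\frac{2k_b(v)(k_b(v)+1)}{|b-v|}. \tag{3}$$
The algorithm is symmetric under exchanging the labels and reflecting $[0,1]$, so we may assume $p^{T+1}\ge1/2$. Write $k=k_1$. Then $k_0=k-1$ on $J=(\frac12,p^{T+1})$, and $k_0=k$ elsewhere.

**Theorem 4.** *There is a calibrated configuration $\nu$ with $W_2(g,\nu)^2\le\frac23$ and $W_1(g,\nu)\le4\int_{1/2}^1k$.*

*Proof.* By (3), the bias $\alpha(v)=(1-v)g_1(v)-vg_0(v)$ equals $4k(v)$ on $J$ and vanishes elsewhere. Also, $v(1-v)(g_0+g_1)$ equals $2k(k+2v-1)$ on $J$ and $2k(k+1)$ elsewhere. In both cases
$$g_0+g_1\ge\frac{2k^2}{v(1-v)}. \tag{4}$$
Move all the mass at $v$ to $g_1(v)/(g_0(v)+g_1(v))$, its own fraction of ones. The resulting configuration $\nu$ is calibrated. The displacement at $v$ is $\alpha/(g_0+g_1)$, so the linear cost is $\int_J4k$. The squared cost is
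$$\int_J\frac{16k^2}{g_0+g_1}\le8\int_{1/2}^1v(1-v)\,dv=\frac23.\qquad∎$$

It remains to compare the real predictions with $g$. Instead of sending each round to its own interval, we let rounds with the same outcome exchange destinations. The next lemma bounds the cost of the best exchange. It is a one-dimensional form of a known comparison between $W_2$ and a negative Sobolev norm (see Peyre, 2018).

**Lemma 2.** *Let $\mu$ be a finite measure and $\rho$ a density of the same mass on $[0,1]$. Put $\Delta(v)=\mu[0,v]-\int_0^v\rho$. If $\Delta^2\le\omega\rho$ almost everywhere for a function $\omega\ge0$, then $\rho$ can be transported to $\mu$ at squared cost at most $4\int_0^1\omega$.*

*Proof.* Let $\tau:[0,1]\to[0,1]$ be a nondecreasing map carrying $\rho$ to $\mu$. Put $d(v)=\tau(v)-v$, $f(v)=\int_0^vd$ and $K=\int d^2\rho$. Monotonicity of $\tau$ gives
$$f(\tau(v))-f(v)=\int_v^{\tau(v)}(\tau(u)-u)\,du\ge\int_v^{\tau(v)}(\tau(v)-u)\,du=\frac{d(v)^2}2 .$$
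Integrate against $\rho$, integrate by parts, and apply Cauchy–Schwarz:
$$\frac K2\le\int f\,d\mu-\int f\rho=-\int_0^1 d(v)\Delta(v)\,dv\le\Big(K\int_0^1\omega\Big)^{1/2}.\qquad∎$$

*Proof of Theorem 1.* Let $\mu=[p,y]$ and $\Delta_b(v)=\mu_b[0,v]-\int_0^vg_b$. A round with outcome $b$ contributes to $\Delta_b(v)$ only if its interval contains $v$, and then by at most $1$ in absolute value. Thus $|\Delta_b|\le k_b$, and (3) gives
$$\Delta_b(v)^2\le\tfrac12|b-v|\,g_b(v).$$
By Lemma 2, each label has squared cost at most $1$, so $W_2(\mu,g)\le\sqrt2$. Theorem 4 and Lemma 1(a) now give
$$\mathrm{CalDist}_2(p,y)\le\sqrt2+\sqrt{2/3}+1+\sqrt2<5.$$

For the second claim, (1) gives $W_1(\mu,g)\le2\int_0^1k$. Since $g$ has total mass $T$, (4) gives $\int_0^1\frac{k^2}{v(1-v)}\le T/2$. The integral of $v(1-v)$ over each half of $[0,1]$ is $1/12$. By Theorem 4 and Cauchy–Schwarz,
$$L_1(p,y)\le2\int_0^{1/2}k+6\int_{1/2}^1k\le\sqrt{\frac T2\cdot\frac{4+36}{12}}=\sqrt{\frac{5T}3}.$$
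Lemma 1(b) completes the proof. ∎

## 4 Analysis of Algorithm 2

Here we use the dual description of $L_1$, which goes back to Błasiok et al. (2023). A *test* is a pair of $1$-Lipschitz functions $\ell_0,\ell_1$ on $[0,1]$ with $v\ell_1(v)+(1-v)\ell_0(v)\le0$ for all $v$. Its *score* is $\sum_t\ell_{y^t}(p^t)$.

**Lemma 3.** *Every test has score at most $\mathrm{CalDist}_1(p,y)$. Some test has score at least $L_1(p,y)-1$.*

*Proof.* On a calibrated sequence every test has nonpositive score, as one sees by grouping equal predictions. The Lipschitz property then gives the first claim.

For the second, let $G=\{0,\frac1T,\dots,1\}$. Minimize $\sum_{t,\,v\in G}x_{t,v}|p^t-v|$ over $x\ge0$, subject to $\sum_vx_{t,v}=1$ for each $t$ and $\sum_tx_{t,v}(y^t-v)=0$ for each $v$. This linear program is feasible (send round $t$ to $y^t$), and its value is at least $L_1$. By duality, there are multipliers $\sigma_v$ for which the value equals $\sum_t\tilde\ell_{y^t}(p^t)$, where
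$$\tilde\ell_b(u)=\min_{v\in G}\big(|u-v|+\sigma_v(b-v)\big).$$
These functions are $1$-Lipschitz, and $v\tilde\ell_1(u)+(1-v)\tilde\ell_0(u)\le|u-v|$ for $v\in G$. Average this inequality over the two grid neighbors of $u$, with weights whose mean is $u$. This shows that $(\tilde\ell_0-\frac1T,\tilde\ell_1-\frac1T)$ is a test. ∎

A moving average can lose in two ways: by drifting away from $1/2$, and by oscillating. We will bound a test's score using a single function $s$, where drift is charged to the size of $s$ and oscillation to its downward slope. The next lemma limits how large the two can be together.

**Lemma 4.** *For every test there are $w\in[\frac12,1]$ and a locally Lipschitz $s:(0,1)\to[-1,1]$ such that, with $\lambda=2w(1-w)$:*

1. *$\ell_b(v)\le s(v)(b-v)$ for $b\in\{0,1\}$;*
2. *$-s'(v)\le\min\{2,\frac{\lambda}{v(1-v)}\}$ almost everywhere;*
3. *$s\le B_w$, where $B_w(v)=1-\frac{2(1-w)^2}{1-v}$ for $v\le w$ and $B_w(v)=1-\frac\lambda v$ for $v\ge w$.*

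*Proof.* Let $e(v)=1-v-\ell_1(v)$, which is nonincreasing, and $f(v)=v+\ell_0(v)$, which is nondecreasing. Put
$$s_-(v)=\frac{\ell_1(v)}{1-v}=1-\frac{e(v)}{1-v},\qquad s_+(v)=-\frac{\ell_0(v)}v=1-\frac{f(v)}v.$$
The test inequality says that $s_-\le s_+$. It also gives $\ell_1(1)\le0$ and $\ell_0(0)\le0$, so $s_-\le1$ and $s_+\ge-1$ by the Lipschitz property. Differentiating, we have almost everywhere
$$-s_-'\le\frac{1-s_-}{1-v},\qquad -s_+'\le\frac{1+s_+}{v}. \tag{5}$$

Let $w$ be the least point of $[\frac12,1]$ with $f(w)\ge2w(1-w)$, or $w=1$ if there is none. If $w>\frac12$, then continuity and monotonicity give $f\le\lambda$ on $[0,w]$. Define the nondecreasing function
$$\theta(v)=\max\{2v-1,\;1-\lambda/v\}.$$
It equals $1-\lambda/v$ on $(1-w,w)$ and $2v-1$ elsewhere. Let $s(v)$ be the point of $[s_-(v),s_+(v)]$ nearest to $\theta(v)$. Then $s$ is locally Lipschitz, $|s|\le1$, and property 1 holds.

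For property 2 there are three cases.

- Where $s=\theta$, we have $s'=\theta'\ge0$ almost everywhere.
- Where $s>\theta$, we have $s=s_-$. So (5) gives $-s'\le\frac{1-\theta}{1-v}=\min\{2,\frac\lambda{v(1-v)}\}$.
- Where $s<\theta$, we have $s=s_+$. Such points lie outside $(1-w,w)$, since on that interval $s_+\ge1-\lambda/v=\theta$. So (5) gives $-s'\le\frac{1+\theta}v=2\le\frac\lambda{v(1-v)}$.

Property 3 is immediate if $w=1$. Otherwise $f(w)\ge\lambda$, so $s\le s_+\le1-\lambda/v$ for $v\ge w$. In particular $s_-(w)\le2w-1$, which means $e(w)\ge2(1-w)^2$. For $v\le w$ this gives $s_-(v)\le B_w(v)$, and also $\theta(v)\le\theta(w)=2w-1\le B_w(v)$. Since $s\le\max\{s_-,\theta\}$, the property follows. ∎

*Proof of Theorem 2.* All predictions lie in $(0,1)$, and by symmetry we may assume $p^{T+1}\ge\frac12$. Suppose $\varphi$ is locally Lipschitz and $-\varphi'\le h_t$ almost everywhere between $p^t$ and $p^{t+1}$. Then
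$$\varphi(p^t)(p^{t+1}-p^t)\le\int_{p^t}^{p^{t+1}}\varphi+\frac{h_t}2(p^{t+1}-p^t)^2.$$
Dividing by $\eta$ and summing gives
$$\sum_t\varphi(p^t)(y^t-p^t)\le\frac1\eta\int_{1/2}^{p^{T+1}}\varphi+\frac\eta2\sum_th_t(y^t-p^t)^2. \tag{6}$$

Fix a test, and take $s,w,\lambda$ from Lemma 4. Let $\delta=T^{-1/4}$ and $h(v)=\min\{2,\frac{\lambda+\delta}{v(1-v)}\}$. The function $h$ is $(4/\delta)$-Lipschitz, so (6) applies to $s$ with $h_t=h(p^t)+4\eta/\delta$.

To bound the resulting last sum, we use the identity
$$(b-v)^2=v(1-v)+(1-2v)(b-v),\qquad b\in\{0,1\}.$$
We have $h(v)v(1-v)\le\lambda+\delta$. The function $(1-2v)h(v)$ is bounded by $2$ and is $(8/\delta)$-Lipschitz, so a separate application of (6) gives
$$\sum_t(1-2p^t)h(p^t)(y^t-p^t)\le\frac1\eta+\frac{4\eta T}\delta.$$
Hence
$$\sum_th_t(y^t-p^t)^2\le(\lambda+\delta)T+\frac1\eta+\frac{8\eta T}\delta=\lambda T+O(T^{3/4}).$$

Now $1/\eta=\eta T/2=\sqrt{T/2}$, and $B_w\ge2w-1\ge0$. By (6) and Lemma 4, the score of the test is at most
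$$\sqrt{T/2}\,\Big(\lambda+\int_{1/2}^1B_w\Big)+O(T^{1/4}),$$
with an absolute implied constant. Put $x=1-w\in[0,\frac12]$. The term in parentheses equals $\frac12+2F(x)$, where $F(0)=0$ and otherwise
$$F(x)=x(1-x)-x^2\ln\frac1{2x}-x(1-x)\ln\frac1{1-x}.$$
Apply $-\ln(1-a)\ge a+a^2/2$ with $a=1-2x$ and with $a=x$:
$$F(x)\le x-\frac72x^2+\frac92x^3-\frac32x^4=\frac{49}{512}-\Big(x-\frac14\Big)^2\Big(\frac32x^2-\frac{15}4x+\frac{49}{32}\Big).$$
The last factor decreases on $[0,\frac12]$ and equals $\frac1{32}$ at $\frac12$, so $F\le\frac{49}{512}$. Every test therefore scores at most $\frac{177}{256\sqrt2}\sqrt T+O(T^{1/4})$. Since $\frac{177}{256\sqrt2}<0.49$, Lemmas 3 and 1(b) give the theorem. ∎

## 5 Analysis of the Lower Bound

We follow the plan of Ji and Gu (2026). They tie the outcome probability to the cumulative residual, stop early as Qiao and Zheng (2024) do, and handle randomized forecasters by convexity. Their probability is affine in the residual, which is also the rule Algorithm 2 uses to predict, and their tests have affine weights. Our gain comes from a nonlinear test suited to $\mathrm{CalDist}_1$ and a probability rule matched to it.

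*Proof of Theorem 3.* Let
$$\phi(v)=\frac{1/2-v}{\max\{v,1-v\}},\qquad\text{so that}\qquad \phi'(v)=-\frac1{2\max\{v,1-v\}^2}.$$
Put $\ell_b(v)=\phi(v)(b-v)$. Then $\ell_0'(v)=\min\{1,\frac1{2(1-v)^2}-1\}$ and $\ell_1(v)=\ell_0(1-v)$. So $(\ell_0,\ell_1)$ is a test, and both functions are convex. The pairs $\pm(b-v)$ are also tests. By Lemma 3,
$$\mathrm{CalDist}_1(p,y)\ge\Phi(p,y):=\max\Big\{\Big|\sum_t(y^t-p^t)\Big|,\ \sum_t\phi(p^t)(y^t-p^t)\Big\}.$$
The function $\Phi$ is convex in $p$, so $\mathbb E\,\Phi(p,y)\ge\Phi(\mathbb Ep,y)$ for each fixed $y$. Since $\mathbb Ep^t$ depends only on $y^{1:t-1}$, it suffices to force $\Phi\ge\sqrt T/5$ against deterministic forecasters.

Define the increasing function $H(v)=\frac12\int_{1/2}^vu(1-u)|\phi'(u)|\,du$. Direct integration gives
$$I:=H(1)=-H(0)=\frac{2\ln2-1}8,\qquad K:=-\int_{1/2}^1\phi H'=\frac{3\ln2-2}8.$$
We have $I^2/(I+K)=0.04005\ldots>1/25$. Fix $\gamma<I$ with $\gamma/\sqrt{I+K}>1/5$, and let $n=\sqrt{T/(I+K)}$. For $|R|<In$, put
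$$m(R)=H^{-1}(R/n),\qquad \Lambda(R)=-\int_0^R\phi(m(a))\,da.$$
Then $\Lambda\le Kn$, $\Lambda'=-\phi(m)$, and $\Lambda''=\frac2{nm(1-m)}$. For large $T$ and $|R|\le\gamma n+1$, the value $m(R)$ stays in a fixed compact subinterval of $(0,1)$. Hence $\Lambda'''=O(n^{-2})$ on this range.

Let $R^t=\sum_{i\le t}(y^i-p^i)$. As long as $|R^{t-1}|<\gamma n$, the adversary chooses $y^t$ to maximize
$$X^t=\phi(p^t)(y^t-p^t)+\Lambda(R^t)-\Lambda(R^{t-1}).$$
With $m=m(R^{t-1})$, Taylor's theorem gives, for either outcome,
$$X^t=\big(\phi(p^t)-\phi(m)\big)(y^t-p^t)+\frac{(y^t-p^t)^2}{nm(1-m)}+O(n^{-2}).$$
Average over $y^t\sim\mathrm{Bernoulli}(m)$. The first term has nonnegative mean because $\phi$ is decreasing, and the second has mean at least $1/n$. The maximizing outcome therefore gives $X^t\ge1/n-O(n^{-2})$.

If $|R^t|$ ever reaches $\gamma n$, the adversary plays only ones from then on if $R^t>0$, and only zeros otherwise. Then $\Phi\ge|R^T|\ge\gamma n$. If this never happens, summing the bound on $X^t$ gives
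$$\Phi\ge\sum_tX^t-\Lambda(R^T)\ge\frac Tn-Kn-O(1)=In-O(1).$$
In both cases $\Phi\ge\gamma n>\sqrt T/5$ for large $T$. ∎
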